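\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf 1}
\title{\bf Sharp bounds for separable effects when separability is violated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable direct and indirect effects are identified from a two-arm trial when there is no unmeasured confounding and each post-treatment variable responds to a single, known component of the treatment. Breum et al.\ (2025) asked how to bound these effects when the second condition alone fails. We let the measured variables be arbitrary functions of hidden variables whose number, causal graph and connections to the components are unknown. One parameter limits how much the hidden variables reveal about the trial arm beyond what is measured. For every value of this parameter we derive the sharp bounds in closed form. They depend on the two observed densities only through their geometric mean, and they can be informative for continuous and multivariate mediators. We then consider discrete data and acyclic mechanisms that reveal nothing beyond what is measured. The sharp bounds over all such mechanisms are the limit of linear programs on a planar grid. We also determine their width for every observed distribution, up to factors that depend only on the variance of the outcome regression. It is an $L\log L$ norm of the centred propensity score, whereas it is the $L^2$ norm when feedback is allowed.
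\end{abstract}

\section{Introduction}

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are identified under a cross-world independence assumption. If that assumption is dropped and the others are kept, the effects can still be bounded (Robins and Richardson, 2010; Miles et al., 2017). Separable effects (Robins and Richardson, 2010; Didelez, 2019; Robins et al., 2022) need no cross-world assumption. Instead, the treatment is split into two components, and every post-treatment variable is assumed to respond directly to only one of them. We call this assumption \emph{separability}, and we call the assignment of variables to components the \emph{routing}.

Breum et al.\ (2025) compared the two frameworks through their bounds. Under unmeasured confounding they obtained the same bounds for separable and natural direct effects, for each routing that they considered. Without unmeasured confounding, different routings give different identifying functionals. They left open how to bound a separable effect when separability is the only assumption that fails.

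The known results cover two extremes. If the post-treatment covariates split into two known, ordered parts, one for each component, the effects are point identified (Stensrud et al., 2021). If both components may act on the same variable without restriction, Levis and Bonvini (2026) show that the sharp bounds can be uninformative, and they propose a sensitivity model as a remedy. An investigator with a panel of biomarkers is often between these extremes. The components may act on different biological processes, while nobody knows which processes these are, how they are ordered, or how they combine into the measurements.

In this work we bound separable effects over all such structures at once. Theorem~\ref{thm:main} gives the sharp bounds in closed form, for general mediators and along a one-parameter family of models that ends in the unrestricted case. These models allow feedback between hidden variables. Theorem~\ref{thm:lp} gives the sharp bounds when feedback is excluded, and Theorem~\ref{thm:width} shows how much is gained by excluding it.

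We borrow several ideas. Interventions on different equations multiply density ratios. Bravo-Hermsdorff et al.\ (2023) use this to extrapolate to new combinations of interventions, and Xu et al.\ (2024) use it to test whether two perturbations act on different latent variables when all four arms are observed. In communication complexity, the same fact underlies the cut-and-paste lemma for the Hellinger distance (Bar-Yossef et al., 2004). The planar random walks below are the bi-martingales of Aumann and Hart (1986), which Braverman et al.\ (2013) used to study two-party protocols. To our knowledge, what these structures imply for the unobserved arms of a two-arm trial has not been determined before.

Sections \ref{sec:prelim} and \ref{sec:estimand} introduce the model and the estimands, and Section~\ref{sec:previous} recalls earlier bounds. The new bounds are in Section~\ref{sec:novel}. Section~\ref{sec:relation} relates them to earlier results, Section~\ref{sec:example} gives an example, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Materials.

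\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

A randomized binary treatment $A$ has components $A^Y$ and $A^M$, with $A^Y=A^M=A$ in the trial. \emph{Arm $(a,b)$} is the intervention $A^Y=a$, $A^M=b$, so only arms $(0,0)$ and $(1,1)$ are observed. Let $V$ collect the measured post-treatment variables for which separability is in doubt. It takes values in a standard Borel space $\mathcal V$. Its law is $P_a$ in arm $(a,a)$, with density $p_a$, and $Q$ in arm $(1,0)$. Put
\[
\bar P=\frac{P_0+P_1}{2},\qquad \sigma=\frac{p_1-p_0}{p_1+p_0}.
\]
Under equal allocation, $\sigma(v)=2\Pr(A=1\mid V=v)-1$ is the centred propensity score.

\subsection{Hidden mechanisms}

A \emph{mechanism} is a system of structural equations
\begin{equation}\label{eq:mech}
X_j=F_j\bigl(A^{c(j)},X_{\mathrm{pa}(j)},\epsilon_j\bigr),\quad c(j)\in\{Y,M\},\quad j=1,\dots,n,\qquad V=g(X).
\end{equation}
The $X_j$ take values in standard Borel spaces. The errors are independent of each other and of the treatment assignment, and an equation may ignore its component. The number $n$, the graph, the labels $c(j)$ and the map $g$ are all unknown. In particular, each coordinate of $V$ may respond to both components.

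The mechanism is \emph{recursive} if its graph is acyclic. We also allow directed cycles (see Bongers et al., 2021), on two conditions. The variables on cycles must take finitely many values. The equations of each strongly connected component must have exactly one solution, for every arm and every value of its errors and outside parents.

By itself, \eqref{eq:mech} is no restriction: take $X_1=A^Y$ and $X_2=A^M$, and draw $V$ from any kernel given $(X_1,X_2)$. In this construction the hidden variables reveal the arm completely. Our assumption limits how much they reveal. Let $P_{ab}$ be the law of $X$ in arm $(a,b)$, and fix $\gamma\in[0,1]$.
\begin{description}
\item[A($\gamma$)] Overlap of the hidden variables: for every measurable $C\subseteq\mathcal V$,
\[
\int_{g^{-1}(C)}\sqrt{dP_{00}\,dP_{11}}\ \ge\ \gamma\int_C\sqrt{dP_0\,dP_1}.
\]
\end{description}
For discrete variables this says that, at each $v$ that occurs in both arms,
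\[
\sum_x\sqrt{\Pr(X=x\mid A=0,V=v)\Pr(X=x\mid A=1,V=v)}\ge\gamma .
\]
It holds if the two conditional laws are within total variation distance $1-\gamma$.

Assumption A(0) is empty. Assumption A(1) is the statement $X\indep A\mid V$ in the trial. It holds, for instance, if $V$ is an unknown one-to-one transformation of $X$. Thus A(1) contains every model in which $V$ is separable in some coordinates and under some routing, including the partitions of Stensrud et al.\ (2021).

\section{Estimands and identification}\label{sec:estimand}

Let $f$ be a known or identified bounded function on $\mathcal V$. We take its supremum and infimum to equal its essential supremum and infimum under $\bar P$. The target is
\[
\theta=\int f\,dQ .
\]
In each of the following cases, $\theta=E\{Y(A^Y=1,A^M=0)\}$. The variables outside $V$ are assumed to be separable and to depend on $X$ only through $V$, with independent errors and the usual positivity conditions.

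\paragraph{Setting I: a mediator $M$ that may respond to both components.} If $Y$ responds to $A^Y$ only, take $V=M$ and $f(m)=E(Y\mid A=1,M=m)$.

\paragraph{Setting II: a post-treatment confounder $L$ that may respond to both components.} If $M$ responds to $A^M$ only and $Y$ to $A^Y$ only, take $V=L$ and
\[
f(\ell)=E\{E(Y\mid A=1,L=\ell,M)\mid A=0,L=\ell\}.
\]

If no variable is assumed to be separable, take $V=(L,M,Y)$ and $f=Y$. In all cases the separable direct and indirect effects are
\[
\mathrm{SDE}(0)=\theta-E(Y\mid A=0),\qquad \mathrm{SIE}(1)=E(Y\mid A=1)-\theta .
\]
Exchanging the two arms gives $\mathrm{SDE}(1)$ and $\mathrm{SIE}(0)$. If $V$ responds only to $A^M$ then $Q=P_0$, and if it responds only to $A^Y$ then $Q=P_1$. In Setting II these are scenarios (a) and (b) of Breum et al.\ (2025).

Bounds are \emph{valid} if they contain $\theta$ for every mechanism in the model that reproduces $P_0$ and $P_1$. They are \emph{sharp} if, in addition, every value strictly between them is produced by such a mechanism.

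\section{Previous bounds}\label{sec:previous}

The bounds of Sj\"olander (2009), Gabriel et al.\ (2023) and Breum et al.\ (2025) allow arbitrary confounding of discrete intermediate variables and the outcome. When applied to separable effects, they rely on separability of the measured variables.

For natural effects with a binary outcome and a discrete mediator, dropping only cross-world independence gives
\begin{equation}\label{eq:rr}
\sum_m\max\{0,p_0(m)+f(m)-1\}\ \le\ E\{Y(1,M(0))\}\ \le\ \sum_m\min\{p_0(m),f(m)\},
\end{equation}
with $f$ as in Setting I (Robins and Richardson, 2010; Miles et al., 2017).

For separable effects, dropping separability without restriction leaves $Q$ arbitrary, so $\theta$ ranges between $\inf f$ and $\sup f$. This is the situation studied by Levis and Bonvini (2026), and it is the case $\gamma=0$ below.

\section{Novel bounds for separable effects}\label{sec:novel}

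\subsection{General mechanisms}

Define a measure $\beta$ on $\mathcal V$, and its total mass, by
\[
d\beta=\gamma\sqrt{dP_0\,dP_1}=\gamma\sqrt{1-\sigma^2}\,d\bar P,\qquad B=\beta(\mathcal V).
\]

\begin{theorem}\label{thm:main}
For all $P_0,P_1$ and $\gamma\in[0,1]$, the following bounds on $\theta$ are valid and sharp under A($\gamma$):
\begin{equation}\label{eq:main}
\theta_-=\sup_{\lambda\le\inf f}\Bigl\{\lambda+\Bigl(\int\sqrt{f-\lambda}\,d\beta\Bigr)^2\Bigr\},\qquad
\theta_+=\inf_{\lambda\ge\sup f}\Bigl\{\lambda-\Bigl(\int\sqrt{\lambda-f}\,d\beta\Bigr)^2\Bigr\}.
\end{equation}
They are the infimum and supremum of $\int f\,dQ$ over all probability measures $Q$ with $\beta\ll Q$ and
\begin{equation}\label{eq:ball}
J(Q):=\int\Bigl(\frac{d\beta}{dQ}\Bigr)^2dQ\le1 .
\end{equation}
\end{theorem}

For $B>0$, condition \eqref{eq:ball} reads $\chi^2(\beta/B\,\|\,Q)\le B^{-2}-1$. The unobserved arm therefore lies in a chi-square ball centred at the normalized geometric mean of the observed arms. The radius is determined by $\gamma$ and the data. Evaluating \eqref{eq:main} takes the propensity score, the function $f$ and a one-dimensional search.

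The passage from \eqref{eq:ball} to \eqref{eq:main} is a familiar duality (see Ben-Tal et al., 2013), and validity follows from a product formula and the Cauchy--Schwarz inequality. The main work is sharpness. It requires structural equations that come arbitrarily close to each bound while reproducing both observed arms exactly.

\begin{corollary}\label{cor:binary}
Let $0\le f\le1$, $B>0$ and $\pi=B^{-1}\int f\,d\beta$. Then $\theta$ lies between
\begin{equation}\label{eq:binary}
B^2\pi+\frac{1-B^2}{2}\ \pm\ \frac12\sqrt{(1-B^2)\{1-B^2(1-2\pi)^2\}} .
\end{equation}
These bounds are sharp when the range of $f$ is $\{0,1\}$.
\end{corollary}

\subsection{Longitudinal data}

Let $V_1,\dots,V_K$ be finite-valued measurements from successive visits, with every history possible in both observed arms. Given the measured past $h$, let $V_k$ be generated by its own mechanism satisfying A($\gamma_k$), with errors independent across visits.

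\begin{corollary}\label{cor:long}
Put $f_K=f$. For $k=K,\dots,1$, let $f_{k-1}(h)$ be $\theta_+$ computed from $\gamma_k$, the function $f_k(h,\cdot)$ and the two observed laws of $V_k$ given $h$. Then $f_0$ is the supremum of the mean of $f(V_1,\dots,V_K)$ in arm $(1,0)$. The infimum is obtained in the same way from $\theta_-$.
\end{corollary}

At a visit with known routing, the step is replaced by the conditional mean in the corresponding arm. Baseline covariates enter as a first visit with $P_0=P_1$ and $\gamma=1$.

\subsection{Recursive mechanisms}\label{sec:rec}

In this subsection $\mathcal V$ is finite, $p_0,p_1>0$, $P_0\ne P_1$, $0\le f\le1$ and $\gamma=1$. Let $\theta^{\rm rec}_-$ and $\theta^{\rm rec}_+$ be the sharp bounds over recursive mechanisms with finite-valued variables. No limit is placed on the number of variables or of their categories, so infinitely many graphs are involved. Put
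\[
\delta=\int|\sigma|\,d\bar P,\qquad R=\max_v\max\Bigl\{\frac{p_1(v)}{p_0(v)},\frac{p_0(v)}{p_1(v)}\Bigr\}.
\]
Note that $\delta$ is the total variation distance between the observed arms.

For even $N\ge4$, let $G=\{1/N,\dots,(N-1)/N\}^2$ and $z_0=(\frac12,\frac12)$. For $z=(s,t)$ put
\[
w_{ab}(z)=4s^a(1-s)^{1-a}t^b(1-t)^{1-b}.
\]
Write $\one_z$ for the unit mass at $z$. Let $\mathcal C$ be the convex cone generated by the signed measures $\frac12\one_{z+e}+\frac12\one_{z-e}-\one_z$, where $e\in\{(1/N,0),(0,1/N)\}$ and $z\pm e\in G$. Let $\theta_N$ be the value of the following linear program in nonnegative variables $\mu(z)$ and $K(z\mid v)$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\sum_{z=(s,t)}\sum_v\frac{1-t}{t}\,p_1(v)K(z\mid v)f(v)\\
\text{subject to}\quad&\mu-\one_{z_0}\in\mathcal C,\qquad\sum_zK(z\mid v)=1\quad(v\in\mathcal V),\\
&\sum_vp_a(v)K(z\mid v)=w_{aa}(z)\mu(z)\quad(a=0,1,\ z\in G).
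\end{aligned}
\end{equation}
The program has $O(N^2|\mathcal V|)$ variables and constraints. A grid point represents the posterior probabilities of $A^Y=1$ and $A^M=1$ given the hidden variables, in a hypothetical four-arm trial.

\begin{theorem}\label{thm:lp}
There are constants $C,\eta>0$, depending only on $R$, such that
\[
\theta_N\ \le\ \theta^{\rm rec}_+\ \le\ \theta_N+C(N\delta)^{-\eta}.
\]
The lower bound $\theta^{\rm rec}_-$ is obtained by replacing $f$ with $1-f$.
\end{theorem}

The next result gives the widths of both intervals. With $\log^+=\max(\log,0)$, let
\[
\kappa=\operatorname{Var}_{\bar P}(f),\qquad
\|\sigma\|_2^2=\int\sigma^2\,d\bar P,\qquad
\Lambda=\int|\sigma|\Bigl(1+\log^+\frac{|\sigma|}{\delta}\Bigr)d\bar P .
\]

\begin{theorem}\label{thm:width}
If $\kappa>0$, there is a constant $c(\kappa)>0$, depending only on $\kappa$, such that
\[
\kappa\|\sigma\|_2\le\theta_+-\theta_-\le\sqrt2\,\|\sigma\|_2,
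\qquad
c(\kappa)\Lambda\le\theta^{\rm rec}_+-\theta^{\rm rec}_-\le64\Lambda .
\]
\end{theorem}

The constants do not depend on $|\mathcal V|$ or $R$. For fixed $\kappa$, a small treatment effect spread evenly over the population ($|\sigma|\equiv\delta$) gives two widths of order $\delta$. Now suppose the effect is concentrated, with $|\sigma|=\frac12$ on a set of probability $2\delta$ and $\sigma=0$ elsewhere. The width is then of order $\sqrt\delta$ with feedback and $\delta\log(1/\delta)$ without it. So acyclicity can narrow the bounds by an unbounded factor, even when nothing else is known about the graph. Table~\ref{tab:overview} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Routing & Further assumptions & Result for $\theta$\\ \hline
Known & No unmeasured confounding & Point identification\\
Known & Randomization only & Breum et al.\ (2025)\\
Unknown & A(0) & $[\inf f,\sup f]$\\
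Unknown & A($\gamma$) & Theorem \ref{thm:main}\\
Unknown & A(1), recursive & Theorems \ref{thm:lp} and \ref{thm:width}\\ \hline
\end{tabular}
\caption{Overview of identification results for separable effects.}\label{tab:overview}
\end{table}

\section{Relation of novel and previous bounds}\label{sec:relation}

\subsection{Setting I}

The bounds \eqref{eq:rr} equal $[0,1]$ as soon as $p_0(m)\le\min\{f(m),1-f(m)\}$ for all $m$. This typically happens when the mediator has many categories. In contrast, for $0\le f\le1$ the width in Theorem~\ref{thm:main} is at most $\sqrt{1-B^2}$, whatever the mediator. For example, if $M\mid A=a\sim N(a\Delta,I)$ in any dimension, then $B=\gamma\exp(-\|\Delta\|^2/8)$.

The new bounds also cover every coarsening of the mediator. Let $X_1$ be a function of $M$ that responds to $A^M$, and let $M$ given $X_1$ respond to $A^Y$. This mechanism satisfies A(1), and its $\theta$ is the mediation formula with $X_1$ as the mediator. Hence, whenever that formula is defined, its value for every dichotomization of $M$ lies in $[\theta_-,\theta_+]$.

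\subsection{Setting II}

Suppose $L$ is binary and $\gamma=1$. Applied to the indicator of $L=1$, the endpoints \eqref{eq:binary} are $p_0(1)$ and $p_1(1)$. The sharp bounds on $\theta$ are therefore its values under scenarios (a) and (b) of Breum et al.\ (2025). For polytomous $L$, the range of these two values need not be a valid bound, as the next example shows.

\section{Numerical example}\label{sec:example}

Let $V=(V_1,V_2)$ be two binary markers that are independent within each arm, with $\Pr(V_i=1\mid A=a)=0.4+0.2a$. Let $Y$ be binary and respond to $A^Y$ only, with
\[
f(v)=0.5+0.2(v_1-v_2),\qquad E(Y\mid A=0)=0.4 .
\]
Then $\beta$ puts mass $0.24\gamma$ on each of the four values of $V$. Table~\ref{tab:example} gives the results.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\hline
Assumptions & $\mathrm{SDE}(0)$\\ \hline
Both markers respond to $A^M$, or both to $A^Y$ & $0.100$\\
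The markers respond to different components & $0.060$ or $0.140$\\
A(1) & $[0.059,\,0.141]$\\
A(0.9) & $[0.019,\,0.181]$\\
A(0) & $[-0.100,\,0.300]$\\ \hline
\end{tabular}
\caption{The separable direct effect in the numerical example.}\label{tab:example}
\end{table}

The two standard routings agree, which could wrongly suggest that the routing does not matter. The closed-form bounds under A(1) are nearly attained by recursive mechanisms with two variables. The sign of the effect is still determined at $\gamma=0.9$. For comparison, \eqref{eq:rr} gives only the trivial interval $[-0.4,0.6]$ for the natural direct effect, which is a different estimand bounded under different assumptions.

\section{Discussion}\label{sec:discussion}

Separable effects can be bounded informatively without knowing which component affects which variable. An analysis can report the point estimate under the preferred routing, followed by the bounds \eqref{eq:main} as a function of $\gamma$.

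The parameter $\gamma$ is not identified from the two-arm trial, and some restriction on the hidden variables is necessary because A(0) gives only trivial bounds. Assumption A($\gamma$) can be refuted by a trial that adds arm $(1,0)$, since it implies \eqref{eq:ball}. Validity uses the independence of the errors only through a product formula for one arm and one value of $X$ at a time. It therefore needs no cross-world assumption.

The results have some limitations. The mechanisms that prove sharpness in Theorem~\ref{thm:main} use feedback and are mathematical constructions, not biological models. Without feedback, \eqref{eq:main} remains valid but need not be sharp, and we have determined the sharp bounds only for finite-valued variables and $\gamma=1$. The convergence rate proved in Theorem~\ref{thm:lp} is slow. With three or more components, Theorem~\ref{thm:main} applies to any single arm after grouping the components by their assigned values, but it does not give sharp bounds on a contrast of two unobserved arms. We have not treated statistical inference.

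\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aumann, R.\,J. and Hart, S. (1986). Bi-convexity and bi-martingales. \emph{Israel J. Math.} 54, 159--180.

Bar-Yossef, Z., Jayram, T.\,S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.} 68, 702--732.

Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B. and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. \emph{Management Sci.} 59, 341--357.

Bongers, S., Forr\'e, P., Peters, J. and Mooij, J.\,M. (2021). Foundations of structural causal models with cycles and latent variables. \emph{Ann. Statist.} 49, 2885--2915.

Braverman, M., Garg, A., Pankratov, D. and Weinstein, O. (2013). From information to exact communication. \emph{Proc. 45th ACM Symposium on Theory of Computing}.

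Bravo-Hermsdorff, G., Watson, D.\,S., Yu, J., Zeitler, J. and Silva, R. (2023). Intervention generalization: a view from factor graph models. \emph{Adv. Neural Inf. Process. Syst.} 36.

Breum, M.\,S., Didelez, V., Gabriel, E.\,E. and Sachs, M.\,C. (2025). Bounds for causal mediation effects. arXiv:2512.11549.

Burkholder, D.\,L. (1979). A sharp inequality for martingale transforms. \emph{Ann. Probab.} 7, 858--863.

Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. \emph{Lifetime Data Anal.} 25, 593--610.

Gabriel, E.\,E., Sachs, M.\,C. and Sj\"olander, A. (2023). Sharp nonparametric bounds for decomposition effects with two binary mediators. \emph{J. Amer. Statist. Assoc.} 118, 2446--2453.

Levis, A.\,W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Miles, C., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. \emph{J. Causal Inference} 5.

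Pearl, J. (2001). Direct and indirect effects. \emph{Proc. 17th Conference on Uncertainty in Artificial Intelligence}, 411--420.

Robins, J.\,M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.

Robins, J.\,M. and Richardson, T.\,S. (2010). Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}, Oxford University Press.

Robins, J.\,M., Richardson, T.\,S. and Shpitser, I. (2022). An interventionist approach to mediation analysis. In \emph{Probabilistic and Causal Inference: The Works of Judea Pearl}, ACM.

Sj\"olander, A. (2009). Bounds on natural direct effects in the presence of confounded intermediate variables. \emph{Stat. Med.} 28, 558--571.

Stensrud, M.\,J., Hern\'an, M.\,A., Tchetgen Tchetgen, E.\,J., Robins, J.\,M., Didelez, V. and Young, J.\,G. (2021). A generalized theory of separable effects in competing event settings. \emph{Lifetime Data Anal.} 27, 588--631.

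Wilson, R.\,M. (1972). Cyclotomy and difference families in elementary abelian groups. \emph{J. Number Theory} 4, 17--47.

Xu, Z., Jain, M., Denton, A., Whitfield, S., Didolkar, A., Earnshaw, B. and Hartford, J. (2024). Automated discovery of pairwise interactions from unstructured data. arXiv:2409.07594.
\par\endgroup

\newpage
\centerline{\bf\LARGE Supplementary Materials}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
We use two constructions repeatedly. First, the component to which a step responds may depend on the past. To write such a step in the form \eqref{eq:mech}, use one variable for each component and set the inactive one to a constant.

Second, two mechanisms can be mixed. A first variable that ignores the treatment selects one of them, and the equations of the other return constants. Mixing preserves $P_0$, $P_1$, A($\gamma$) and recursiveness, and it averages $\theta$. Hence the attainable values of $\theta$ form an interval in every model considered. The interval is nonempty, because $X=V$ may respond to $A^Y$ alone.

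\section{Bounds for general mechanisms}

\subsection{Validity}

If $X_j$ is not on a cycle, let $k_j^a(x_j\mid x_{\mathrm{pa}(j)})$ be a jointly measurable density of $F_j(a,x_{\mathrm{pa}(j)},\epsilon_j)$ with respect to the average of its two laws for $a=0,1$. If $X_j$ is on a cycle, let
\[
k_j^a(x_j\mid x_{\mathrm{pa}(j)})=\Pr\{F_j(a,x_{\mathrm{pa}(j)},\epsilon_j)=x_j\},
\]
a density with respect to counting measure.

By unique solvability, a strongly connected component takes a given value exactly when that value satisfies each of its equations. Given the outside parents, these events are independent. Multiplying over the components in topological order shows that $P_{ab}$ has density
\begin{equation}\label{eq:prod}
d_{ab}=\prod_{c(j)=Y}k_j^a\prod_{c(j)=M}k_j^b
\end{equation}
with respect to a finite measure that does not depend on $(a,b)$. In particular, $d_{00}d_{11}=d_{10}d_{01}$.

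For bounded measurable $h\ge0$, assumption A($\gamma$) and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:cs}
\int h\,d\beta\le\int(h\circ g)\sqrt{dP_{00}\,dP_{11}}=\int(h\circ g)\sqrt{dP_{10}\,dP_{01}}\le\Bigl(\int h^2\,dQ\Bigr)^{1/2}.
\end{equation}
Taking indicators for $h$ shows that $\beta\ll Q$. Taking $h=\min(d\beta/dQ,m)$ gives $\int h^2dQ\le\int h\,d\beta\le(\int h^2dQ)^{1/2}$, so $J(Q)\le1$ on letting $m\to\infty$.

Conversely, any $Q$ satisfying \eqref{eq:ball} has $\int h\,d\beta\le(\int h^2dQ)^{1/2}$, again by Cauchy--Schwarz. The choices $h=\sqrt{\lambda-f}$ and $h=\sqrt{f-\lambda}$ give $\theta_-\le\int f\,dQ\le\theta_+$. This proves validity. The last assertion of Theorem~\ref{thm:main} will follow from sharpness.

\subsection{A mechanism with feedback}

We use the following result of Wilson (1972, Theorem 3). Fix positive integers $m$ and $d$. Let $N\equiv1\pmod m$ be a sufficiently large prime, and let $H$ be the subgroup of index $m$ in the multiplicative group of the field $\mathbb F_N$. For any assignment of a coset of $H$ to each pair $i<j$ in $\{1,\dots,d\}$, there are $\xi_1,\dots,\xi_d\in\mathbb F_N$ such that each $\xi_j-\xi_i$ lies in its assigned coset. By Dirichlet's theorem, there are arbitrarily large such primes.

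\begin{lemma}\label{lem:feedback}
Let $u$ range over a finite set. Let $\phi_a(u),\psi_b(u)\ge0$ be rational numbers with $\sum_u\phi_a(u)\psi_b(u)=1$ for all $a,b\in\{0,1\}$. For arbitrarily large $N$, there are a finite-valued mechanism $(X_1,X_2)$ and a function $U$ of $X_1$ such that, in arm $(a,b)$,
\[
\Pr(U=u)=(1-1/N)\,\phi_a(u)\psi_b(u),\qquad\Pr(U=*)=1/N .
\]
The law of $(X_1,X_2)$ given $U$ is the same in all arms in which it is defined.
\end{lemma}

\begin{proof}
Let $D$ be a common denominator and put $m=D^2$. Take pairwise disjoint index sets $I_a(u)$ and $I'_b(u)$ of sizes $D\phi_a(u)$ and $D\psi_b(u)$. The four sets
\[
\mathcal E_{ab}=\bigcup_uI_a(u)\times I'_b(u)
\]
are disjoint, and each has $m$ elements. By Wilson's theorem we can choose distinct $\xi_i\in\mathbb F_N$ such that, for each $(a,b)$, the differences $\xi_j-\xi_i$ with $(i,j)\in\mathcal E_{ab}$ represent every coset of $H$ exactly once.

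A \emph{tile} is either a triple $\tau=(u,h,t)$ with $h\in H$ and $t\in\mathbb F_N$, or a pair $\tau=(*,t)$. For a triple put
\[
E_a(\tau)=\{t+h\xi_i:i\in I_a(u)\},\qquad E'_b(\tau)=\{t+h\xi_j:j\in I'_b(u)\}.
\]
For a pair put $E_a(\tau)=E'_b(\tau)=\{t\}$.

For each $(a,b)$, the rectangles $E_a(\tau)\times E'_b(\tau)$ partition $\mathbb F_N^2$. Indeed, the pairs cover the diagonal, and the triples avoid it. If $e\ne e'$, the coset of $e'-e$ determines $(i,j)\in\mathcal E_{ab}$, and hence $u$. Then $h=(e'-e)/(\xi_j-\xi_i)$ and $t=e-h\xi_i$ are determined.

Let $\epsilon_1,\epsilon_2$ be independent and uniform on $\mathbb F_N$. Let $X_1$ and $X_2$ take values among the tiles and the two signs $+$ and $-$, with equations
\[
X_1=\begin{cases}\tau&X_2=\tau,\ \epsilon_1\in E_{A^Y}(\tau),\\ +&X_2=\tau,\ \epsilon_1\notin E_{A^Y}(\tau),\\ X_2&X_2\text{ a sign},\end{cases}
\qquad
X_2=\begin{cases}\tau&X_1=\tau,\ \epsilon_2\in E'_{A^M}(\tau),\\ +&X_1=\tau,\ \epsilon_2\notin E'_{A^M}(\tau),\\ -X_1&X_1\text{ a sign}.\end{cases}
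\]
If either variable were a sign, both would be, and we would have $X_1=X_2=-X_1$. So the unique solution is $X_1=X_2=\tau$, where $\tau$ is the tile whose rectangle contains $(\epsilon_1,\epsilon_2)$.

Let $U$ be the first entry of $\tau$. Each of the $N(N-1)/m$ tiles with first entry $u$ has probability $m\phi_a(u)\psi_b(u)/N^2$. Each of the $N$ pairs has probability $1/N^2$. Both claims follow.
\end{proof}

\subsection{Sharpness}

By mixing, and by the symmetry $f\mapsto-f$, it is enough to approach $\theta_+$. Fix $\varepsilon>0$.

\paragraph{Step 1: reduction to $\gamma=1$ and $P_0\ne P_1$.}
If $\gamma=1$ and $P_0=P_1$, letting $\lambda\to\pm\infty$ in \eqref{eq:main} gives $\theta_\pm=\int f\,dP_0$, and there is nothing more to prove.

If $\gamma<1$, replace $V$ by $(V,W)$. In arm $(a,a)$, let $W$ be independent of $V$, equal to a new symbol with probability $\gamma$, and equal to $a$ otherwise. The two laws of $(V,W)$ differ, and their geometric mean projects to $\beta$ on $\mathcal V$. So $\theta_+$ for $(V,W)$ under A(1) equals $\theta_+$ for $V$ under A($\gamma$). Moreover, a mechanism satisfying A(1) for $(V,W)$ satisfies A($\gamma$) for $V$. From now on $\gamma=1$ and $P_0\ne P_1$, so $B<1$.

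\paragraph{Step 2: a nearly optimal law.}
We find $Q\ll\bar P$ with $J(Q)\le1$ and $\int f\,dQ\ge\theta_+-\varepsilon$. If $B=0$, take any $Q\ll\bar P$ concentrated on $\{f>\sup f-\varepsilon\}$. Otherwise, for $\lambda>\sup f$ put
\[
I(\lambda)=\int\sqrt{\lambda-f}\,d\beta,\qquad dQ_\lambda=I(\lambda)(\lambda-f)^{-1/2}\,d\beta .
\]
Then $J(Q_\lambda)=1$ and $\int(\lambda-f)\,dQ_\lambda=I(\lambda)^2$. The mass of $Q_\lambda$ is continuous in $\lambda$ and tends to $B^2<1$ as $\lambda\to\infty$.

If this mass equals one for some $\lambda$, then $\int f\,dQ_\lambda=\lambda-I(\lambda)^2\ge\theta_+$. If not, it is below one for all $\lambda$. In that case take $\lambda=\sup f+\varepsilon/2$ and add the missing mass on $\{f>\sup f-\varepsilon/2\}$, absolutely continuously with respect to $\bar P$. This does not increase $J$, and it gives $\int(\lambda-f)\,dQ\le I(\lambda)^2+\varepsilon$, as required.

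The functional $J$ is convex, and $J(\bar P)=1-\int\sigma^2d\bar P<1$. After mixing $Q$ with a small amount of $\bar P$, we may therefore assume that $J(Q)<1$, that $dQ/d\bar P$ is bounded away from zero, and that $\int f\,dQ\ge\theta_+-2\varepsilon$.

\paragraph{Step 3: discretization.}
We have $J(Q)=\int(1-\sigma^2)(dQ/d\bar P)^{-1}d\bar P$. Apply martingale convergence to $\sigma$ and $dQ/d\bar P$ along nested finite partitions, followed by dominated convergence. This gives a partition $C_1,\dots,C_k$ into cells of positive $\bar P$-probability with three properties. The function $f$ varies by at most $\varepsilon$ on each cell, up to null sets. The vectors $(P_0(C_u))_u$ and $(P_1(C_u))_u$ differ. Finally,
\[
\sum_u\frac{P_0(C_u)P_1(C_u)}{Q(C_u)}<1 .
\]

\paragraph{Step 4: rational probabilities.}
Let $\Gamma$ be a $k\times k$ stochastic matrix with positive entries. In both observed arms, draw a label $U'$ from row $u$ of $\Gamma$ when $V\in C_u$. Let $r_a$ be the law of $U'$ in arm $(a,a)$.

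The two vectors in Step 3 are linearly independent. So the affine map $\Gamma\mapsto(r_0,r_1)$ sends the matrices with unit row sums onto the pairs of vectors with unit sums, and it is therefore open. Hence we can choose $\Gamma$ arbitrarily close to the identity with $r_0$ and $r_1$ rational. Also choose a positive rational probability vector $q$ arbitrarily close to $(Q(C_u))_u$. Then $\sum_ur_0(u)r_1(u)/q(u)<1$.

For each $u$, fix $a(u)$ with $P_{a(u)}(C_u)>0$. As $\Gamma$ tends to the identity,
\begin{equation}\label{eq:label}
\Pr\{V\in C_u\mid U'=u,A=a(u)\}\to1 .
\end{equation}

\paragraph{Step 5: the mechanism.}
Apply Lemma~\ref{lem:feedback} with
\[
(\phi_0,\phi_1,\psi_0,\psi_1)(u)=\bigl(r_0(u),\,q(u),\,1,\,r_1(u)/q(u)\bigr),\qquad u=1,\dots,k,
\]
and one more label $u=0$ with values $(1-\sum r_0r_1/q,\,0,\,0,\,1)$. Given $U\ne*$, the label $U$ has law $r_0$, $r_1$ and $q$ in arms $(0,0)$, $(1,1)$ and $(1,0)$, respectively.

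Add a last step. If $U=u\in\{1,\dots,k\}$, draw $V$ from its law in Step 4 given $U'=u$ and $A=a$. Here $a$ is the value of $A^Y$ if $a(u)=1$, and the value of $A^M$ if $a(u)=0$. If $U\in\{0,*\}$, draw $V$ from $P_a$, where $a$ is the value of $A^Y$.

In arm $(a,a)$, the same joint law results from first drawing $V$ from $P_a$, then drawing $U$, and then drawing the tile. The last two draws do not involve $a$. So the mechanism reproduces $P_0$ and $P_1$ exactly and satisfies A(1).

In arm $(1,0)$, the last step uses $a=a(u)$ when $U=u$. By \eqref{eq:label}, if $\Gamma$ and $q$ are close enough to their targets and $N$ is large, then
\[
\theta\ge\int f\,dQ-2\varepsilon\ge\theta_+-4\varepsilon .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proofs of the corollaries}

For Corollary~\ref{cor:binary}, let $J(Q)\le1$ and $\theta=\int f\,dQ$. By Cauchy--Schwarz,
\[
B^2(\pi-\theta)^2=\Bigl\{\int(f-\theta)\Bigl(\frac{d\beta}{dQ}-B\Bigr)dQ\Bigr\}^2\le\operatorname{Var}_Q(f)\{J(Q)-B^2\}\le\theta(1-\theta)(1-B^2).
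\]
Solving this quadratic inequality gives \eqref{eq:binary}. For binary $f$, take $Q$ proportional to $\beta$ on each level set of $f$, and arbitrary on a level set that is $\beta$-null. Then
\[
J(Q)=\frac{B^2\pi^2}{\theta}+\frac{B^2(1-\pi)^2}{1-\theta},
\]
which is at most one throughout the interior of the interval \eqref{eq:binary}. Theorem~\ref{thm:main} gives sharpness.

For Corollary~\ref{cor:long}, backward induction with Theorem~\ref{thm:main} shows that $f_k(h)$ bounds the conditional mean of $f$ in arm $(1,0)$ given the history $h$ up to visit $k$. The mechanisms at different histories can be chosen separately. Choosing each within $\varepsilon$ of its bound gives a mean of at least $f_0-K\varepsilon$. \qed

\section{The linear program for recursive mechanisms}

We work under the conditions of Section~\ref{sec:rec}, with $X_1,\dots,X_n$ in causal order. A \emph{history} is a value of $(X_1,\dots,X_j)$.

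Under A(1) we have $P_{11}(x)/P_{00}(x)=p_1(g(x))/p_0(g(x))\in[1/R,R]$. By induction on $j$, a history that is possible in one arm is then possible in all four, because the kernel of each step in any arm is its kernel in arm $(0,0)$ or $(1,1)$.

\subsection{Feasible solutions give mechanisms}

The program \eqref{eq:lp} is feasible, with $\mu=K(\cdot\mid v)=\one_{z_0}$. Take any feasible solution and write
\[
\mu-\one_{z_0}=\sum_{z,e}m(z,e)\bigl(\tfrac12\one_{z+e}+\tfrac12\one_{z-e}-\one_z\bigr),\qquad m\ge0 .
\]
Put $M(z)=\mu(z)+\sum_em(z,e)$, and start a walk at $z_0$. At $z$ it stops with probability $\mu(z)/M(z)$. With probability $m(z,e)/M(z)$ it chooses direction $e$ and moves to $z\pm e$ with equal probabilities.

The display says that $M$ equals $\one_{z_0}$ plus the mass that one move carries out of $M$. The expected visit counts are the minimal nonnegative solution of this equation, so they are at most $M$. Hence the walk stops almost surely, and its terminal law is at most $\mu$. Since $\mu$ has mass one, the terminal law is $\mu$.

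In arm $(a,b)$, keep the stopping and direction probabilities, but move to $z\pm e$ with probability $\frac12w_{ab}(z\pm e)/w_{ab}(z)$. This depends only on $a$ for horizontal moves and only on $b$ for vertical moves. The probability of a path ending at $z$ is multiplied by $w_{ab}(z)\le4$, so the walk still stops almost surely. When it stops at $z$, draw $V=v$ with probability
\[
\frac{p_a(v)K(z\mid v)}{w_{aa}(z)\mu(z)},
\]
where $a$ is the value of $A^Y$.

In arm $(a,a)$, the joint probability of a path and $v$ is $p_a(v)$ times a factor that does not involve $a$. Summing over paths gives $V\sim P_a$, and the path is independent of $A$ given $V$. In arm $(1,0)$, the mean of $f(V)$ is the objective in \eqref{eq:lp}, because $w_{10}/w_{11}=(1-t)/t$.

To obtain a finite mechanism, interrupt the walk after $n$ moves. If it has not stopped, draw $V$ from its conditional law in arm $(a,a)$ given the path so far, where $a$ is the value of $A^Y$. This preserves $P_0$, $P_1$ and A(1). It changes $\theta$ by at most the probability of interruption, which tends to zero. Hence $\theta_N\le\theta_+^{\rm rec}$.

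\subsection{Mechanisms give feasible solutions}

Put $\varepsilon=2(N\delta)^{-1/2}$, so that $\varepsilon\ge1/N$. We may assume $\varepsilon\le1/4$, since otherwise the claim holds by enlarging $C$. Fix a recursive mechanism. In this subsection, $E$ denotes expectation in the four-arm trial with equal allocation.

\paragraph{Rounding to the grid.}
Let $S_j$ and $T_j$ be the probabilities of $A^Y=1$ and $A^M=1$ given $X_1,\dots,X_j$ in that trial. By \eqref{eq:prod}, the components are independent given any history. So the density of a history in arm $(a,b)$, relative to the four-arm trial, is $w_{ab}(S_j,T_j)$. The pair $(S_j,T_j)$ is a martingale started at $z_0$, and at each step only one prespecified coordinate can move.

Write $(S,T)=(S_n,T_n)$, and put
\[
S'=\varepsilon+(1-2\varepsilon)S,\qquad T'=\varepsilon+(1-2\varepsilon)T .
\]
Round $S'$ and $T'$ independently to neighbouring grid values, preserving their means. Call the result $Z=(s,t)$, and let $\mu$ be its law.

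Suppose that a function $\Phi$ on $G$ has nonnegative second differences along rows and columns. Its bilinear interpolation $\tilde\Phi$ is convex in each coordinate separately. Jensen's inequality, applied one step at a time, gives $E\Phi(Z)=E\tilde\Phi(S',T')\ge\Phi(z_0)$. By Farkas' lemma, $\mu-\one_{z_0}\in\mathcal C$. Also $Ew_{ab}(Z)=1$, because $w_{ab}$ is affine in each coordinate.

\paragraph{Restoring the observed laws.}
For $a=0,1$, direct expansion gives
\[
w_{aa}(S',T')-(1-2\varepsilon)w_{aa}(S,T)=\bigl\{\varepsilon^2(w_{00}+w_{11})+\varepsilon(1-\varepsilon)(w_{10}+w_{01})\bigr\}(S,T).
\]
The right side does not depend on $a$, and it is at least $4\varepsilon^2$ because $\sum_{a,b}w_{ab}=4$. Put $\rho_a=w_{aa}(Z)-(1-2\varepsilon)w_{aa}(S,T)$. Rounding changes $w_{aa}$ by at most $8/N$, and $(w_{11}-w_{00})(s,t)=4(s+t-1)$. Therefore
\[
\rho_a\ge4\varepsilon^2-\frac8N\ge\frac{8}{N\delta},\qquad|\rho_1-\rho_0|\le\frac8N .
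\]
The probability vectors $m_a(z)=E(\rho_a;Z=z)/(2\varepsilon)$ thus satisfy $|m_1-m_0|\le\delta(m_0+m_1)/2$.

Let $\varphi(v)=1\{\sigma(v)>0\}-\bar P(\sigma>0)$. Then $|\varphi|\le1$ and $\sum_vp_1\varphi=-\sum_vp_0\varphi=\delta/2$. Hence
\[
K'(z\mid v)=\frac{m_0(z)+m_1(z)}2+\varphi(v)\,\frac{m_1(z)-m_0(z)}{\delta}
\]
is a probability kernel with $\sum_vp_a(v)K'(z\mid v)=m_a(z)$.

Let $K_0(\cdot\mid v)$ be the law of $Z$ given $V=v$ in the observed arms. By A(1) it is the same in both arms, and
\[
\sum_vp_a(v)K_0(z\mid v)=E\{w_{aa}(S,T);Z=z\}.
\]
It follows that $\mu$ and $K=(1-2\varepsilon)K_0+2\varepsilon K'$ are feasible for \eqref{eq:lp}.

\paragraph{The objective.}
Since $f\ge0$, the objective is at least $(1-2\varepsilon)E\{t^{-1}(1-t)\,w_{11}(S,T)f(V)\}$. On the event $T\ge\sqrt\varepsilon$,
\[
t\le T+2\varepsilon\le(1+2\sqrt\varepsilon)T,\qquad1-t\ge(1-2\varepsilon)(1-T).
\]
Using $w_{11}(S,T)(1-T)/T=w_{10}(S,T)$ and $(1-2\varepsilon)^2/(1+2\sqrt\varepsilon)\ge1-4\sqrt\varepsilon$, we obtain
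\begin{equation}\label{eq:loss}
\theta_N\ge\theta-4\sqrt\varepsilon-P_{10}(T<\sqrt\varepsilon).
\end{equation}

\paragraph{A tail bound that does not depend on $n$.}
Let $D_j$ be the likelihood ratio of arm $(1,0)$ to arm $(0,0)$ for the first $j$ variables. Given any history $h$, the likelihood ratio of arm $(1,1)$ to arm $(0,0)$ lies in $[R^{-2},R^2]$. This has two consequences. First, $D_j\le R^2D_{j-1}$. Second, by \eqref{eq:prod} and Cauchy--Schwarz, every event $\mathcal A$ satisfies
\[
P_{00}(\mathcal A\mid h)\le R\sum_{x\in\mathcal A}\sqrt{P_{10}(x\mid h)P_{01}(x\mid h)}\le R\sqrt{P_{10}(\mathcal A\mid h)} .
\]
Let $\mathcal A$ be the event that, after $h$, the process $D$ never exceeds twice its value at $h$. Since $D$ is a nonnegative martingale under $P_{00}$, we have $P_{00}(\mathcal A\mid h)\ge\frac12$. Hence $P_{10}(\mathcal A\mid h)\ge1/(4R^2)$. Applying this at the successive times at which $D$ more than doubles gives
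\[
P_{10}\{D_n>(2R^2)^i\}\le\{1-1/(4R^2)\}^i,\qquad i=0,1,\dots
\]
On the event $T<\sqrt\varepsilon$ we have $D_n\ge R^{-1}(1-T)/T\ge1/(2R\sqrt\varepsilon)$. So the last term in \eqref{eq:loss} is at most a constant times a positive power of $\varepsilon$, where both the constant and the power depend only on $R$. Taking the supremum over mechanisms proves Theorem~\ref{thm:lp}. \qed

\section{Widths of the bounds}

In this section $E$ denotes expectation in the two-arm trial with equal allocation, and $\bar P$ also denotes the corresponding law of the hidden variables. Note that $E\sigma=0$ and $\kappa\le\frac14$.

\subsection{General mechanisms}

We have $B=E\sqrt{1-\sigma^2}\ge1-\|\sigma\|_2^2$. Corollary~\ref{cor:binary} therefore gives $\theta_+-\theta_-\le\sqrt{1-B^2}\le\sqrt2\,\|\sigma\|_2$.

For the lower bound, put $y=\pm\frac12\|\sigma\|_2(f-Ef)$ and $dQ=(1+y)\,d\bar P$. Since $|y|\le\frac12$, we have $1/(1+y)\le1-y+2y^2$, and so
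\[
J(Q)=E\frac{1-\sigma^2}{1+y}\le1+\tfrac12\kappa\|\sigma\|_2^2-\tfrac23\|\sigma\|_2^2\le1 .
\]
The two choices of sign give values of $\int f\,dQ$ that differ by $\kappa\|\sigma\|_2$.

\subsection{Recursive mechanisms: upper bound}

Let $\sigma_j=E\{\sigma(V)\mid X_1,\dots,X_j\}$ and $\Delta_j=\sigma_j-\sigma_{j-1}$. Under A(1), the conditional law of $X_j$ given the past has density
\begin{equation}\label{eq:kernel}
1+\frac{\Delta_j}{1+\sigma_{j-1}}\ \text{ in arm }(1,1),\qquad1-\frac{\Delta_j}{1-\sigma_{j-1}}\ \text{ in arm }(0,0),
\end{equation}
relative to its conditional law under $\bar P$. Now let $D_j$ be the density of the first $j$ variables in arm $(1,0)$ relative to $\bar P$. Then
\[
D_j-D_{j-1}=\frac{e_jD_{j-1}}{1+e_j\sigma_{j-1}}\,\Delta_j,
\]
where $e_j=1$ if $c(j)=Y$ and $e_j=-1$ otherwise.

Let $\mathcal B$ be the event that $|\sigma_j|>\frac12$ or $D_j>2$ for some $j$. Let $\tau$ be the first such $j$, and put $\tau=n$ outside $\mathcal B$. Up to time $\tau$, the multipliers of $\Delta_j$ are bounded by $4$. So $D_\tau-1=4\mathcal T\sigma$, where $\mathcal T$ is a martingale transform with predictable multipliers in $[-1,1]$.

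The linear operator $\mathcal T$ is a contraction on $L^2$, and it satisfies $\lambda\bar P(|\mathcal Th|>\lambda)\le2E|h|$ for all $\lambda>0$ (Burkholder, 1979). Splitting $\sigma$ at height $\lambda$ gives
\[
\bar P(|\mathcal T\sigma|>\lambda)\le\frac4\lambda E(|\sigma|;|\sigma|>\lambda)+\frac4{\lambda^2}E(\sigma^2;|\sigma|\le\lambda).
\]
Integrating over $\lambda>\delta$, and bounding the probability by one for $\lambda\le\delta$, we get
\[
E|\mathcal T\sigma|\le\delta+4E\{|\sigma|\log^+(|\sigma|/\delta)\}+4\delta\le5\Lambda .
\]
Thus $E|D_\tau-1|\le20\Lambda$. By Doob's and Markov's inequalities, $\bar P(\mathcal B)\le2\delta+20\Lambda\le22\Lambda$.

Outside $\mathcal B$ we have $D_\tau=D_n$. So every event $\mathcal A$ satisfies
\[
\bar P(\mathcal A)-P_{10}(\mathcal A)\le\bar P(\mathcal B)+E(1-D_\tau)^+\le32\Lambda .
\]
Hence $|\theta-Ef|\le32\Lambda$ for every recursive mechanism, and the width is at most $64\Lambda$.

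\subsection{Recursive mechanisms: lower bound}

Since $\theta^{\rm rec}_-\le\min_a\int f\,dP_a\le Ef$, it is enough to bound $\theta^{\rm rec}_+-Ef$ from below.

\begin{lemma}\label{lem:gain}
Draw finite-valued $X_1,\dots,X_n$ from $V$ by a kernel that does not involve $A$. Define $\sigma_j$ and $\Delta_j$ as above, and let $f_j=E\{f(V)\mid X_1,\dots,X_j\}$. For a history $h$ of length $j-1<n$, put
\[
\omega(h)=E\{\Delta_j(f_j-f_{j-1})\mid h\},\qquad\ell(h)=\sum_{i<j}|\Delta_i| .
\]
Then $\theta^{\rm rec}_+-Ef\ge\frac14\sum_h\bar P(h)\,e^{-\ell(h)/2}\,|\omega(h)|$.
\end{lemma}

\begin{proof}
Since $0<1\pm\sigma_{j-1}<2$, the density $1+\operatorname{sign}\{\omega(h)\}\Delta_j/4$ is a mixture of the two densities in \eqref{eq:kernel}. Likewise, the $\bar P$-law of $V$ given $X_1,\dots,X_n$ is a mixture of its laws in the two arms.

Generate $X_1,\dots,X_n,V$ in this order. Before each step, toss a coin with the corresponding mixture weights to choose between $A^Y$ and $A^M$. Draw the next variable from its conditional law in arm $(a,a)$, where $a$ is the value of the chosen component. In the observed arms the coins have no effect, so $P_0$, $P_1$ and A(1) are preserved.

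In arm $(1,0)$ the steps follow the mixtures. Summing the expected increments of $f_j$ gives $\theta-Ef=\frac14\sum_hP_{10}(h)|\omega(h)|$. Finally, $|\Delta_i|\le2$ implies
\[
P_{10}(h)\ge\bar P(h)\prod_{i<j}(1-|\Delta_i|/4)\ge\bar P(h)\,e^{-\ell(h)/2}.\qedhere
\]
\end{proof}

\paragraph{A term of order $\delta$.}
For $(t,u)\in[-1,1]^2$ let
\[
\zeta=\tfrac t2\bigl\{1\{\sigma>0\}-\bar P(\sigma>0)\bigr\}+\tfrac u2(f-Ef),
\]
and draw $X_1=\pm1$ with probabilities $\{1\pm\zeta(V)\}/2$. The empty history has $\omega=E(\sigma\zeta)E(f\zeta)$. The coefficient of $t$ in the first factor is $\delta/4$, and the coefficient of $u$ in the second is $\kappa/2$.

If $(t,u)$ is uniform on the square, each of the events $|E(\sigma\zeta)|<\delta/12$ and $|E(f\zeta)|<\kappa/6$ has probability at most $\frac13$. So some $(t,u)$ avoids both, and Lemma~\ref{lem:gain} gives
\begin{equation}\label{eq:low1}
\theta^{\rm rec}_+-Ef\ge\kappa\delta/288 .
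\end{equation}

\paragraph{The logarithmic term.}
The construction follows the classical examples showing that martingale transforms are unbounded on $L^1$. Let $\mathcal S=\{|\sigma|\le2\delta/\kappa\}$, so that $\bar P(\mathcal S^c)\le\kappa/2$. Restrict $f\bar P$ and $(1-f)\bar P$ to $\mathcal S$. Write the results as $m_1\nu_1$ and $m_0\nu_0$, where $\nu_1$ and $\nu_0$ are probability measures. Then
\[
m_0m_1\Bigl(\int f\,d\nu_1-\int f\,d\nu_0\Bigr)=\frac12\iint_{\mathcal S\times\mathcal S}\{f(v)-f(v')\}^2\,d\bar P\,d\bar P\ge\frac\kappa2 .
\]
Since $m_0+m_1\le1$, it follows that $m_0,m_1\ge\kappa/2$ and $\int f\,d\nu_1-\int f\,d\nu_0\ge2\kappa$.

Put $y_v=\kappa^2|\sigma(v)|/(12\delta)$. For each $v$ with $y_v\ge1$, write $p=\bar P(\{v\})$ and $M_v=py_v/\kappa$, and form the \emph{pool}
\[
p\one_v+M_v(\nu_0+\nu_1).
\]
Such $v$ lie outside $\mathcal S$, and $\sum_vM_v\le\kappa/12$. So the pools sum to a measure that is at most $\bar P$. Any successive splitting of $\bar P$ into nonnegative measures defines variables as in Lemma~\ref{lem:gain}. Let $X_1$ indicate the pool, or the remainder.

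Within pool $v$, run rounds $i=0,\dots,\lfloor\log_2y_v\rfloor$. At the start of round $i$ the pool is $p\one_v+M(\nu_0+\nu_1)$, where $M=2^{-i}M_v\ge p/\kappa$. The first step of the round splits off $\frac M2\nu_1$, and the second splits off $\frac M2\nu_0$. Parts that have been split off are not divided further.

In the first step of a round, the two parts have masses $n_1=M/2$ and $n_2=p+3M/2\le7M/4$. Their means of $f$ differ by at least $(2\kappa M-p)/n_2\ge\kappa M/n_2$. Their means of $\sigma$ differ by at least
\[
\frac{p|\sigma(v)|-(p+2M)\,2\delta/\kappa}{n_2}\ge\frac{p|\sigma(v)|}{2n_2},
\]
because $p+2M\le3M_v$. For a binary split, $\bar P(h)|\omega(h)|$ equals $n_1n_2/(n_1+n_2)$ times the product of these two differences. It is therefore at least $\kappa p|\sigma(v)|/16$.

Next we bound $\ell(h)$ inside the pool. The step $X_1$ contributes at most $1$. After that, $\sigma_j$ is a sum of two terms. The first is $\sigma(v)$ times the share of $v$ in the pool. This share increases, so the term has total variation at most $1$. The second term is bounded by $2\delta/\kappa$ in absolute value, and there are at most $2(1+\log_2y_v)\le4y_v\le\kappa^2/(3\delta)$ steps. Its total variation is thus at most $4\kappa/3\le1$. Hence $\ell(h)\le3$.

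Pool $v$ has at least $\log y_v$ rounds, so Lemma~\ref{lem:gain} gives
\begin{equation}\label{eq:low2}
\theta^{\rm rec}_+-Ef\ge\frac{\kappa e^{-3/2}}{64}\,E\Bigl\{|\sigma|\log^+\frac{\kappa^2|\sigma|}{12\delta}\Bigr\}.
\end{equation}
Finally,
\[
\Lambda\le\delta\Bigl(1+\log\frac{12}{\kappa^2}\Bigr)+E\Bigl\{|\sigma|\log^+\frac{\kappa^2|\sigma|}{12\delta}\Bigr\}.
\]
Together with \eqref{eq:low1} and \eqref{eq:low2}, this gives $\theta^{\rm rec}_+-Ef\ge c(\kappa)\Lambda$ and completes the proof of Theorem~\ref{thm:width}. \qed

\end{document}
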